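# SEG-CPGAN: WITH FIXED PAIRS, SEPARATING POINTS IS ENOUGH FOR GLOBAL CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A GAN is usually expected to learn only the moments that its discriminator can measure, and even this is mostly guaranteed only near an equilibrium. We study the coupled (relativistic pairing) loss when each generated sample keeps a fixed true partner in a compact convex domain. We make one change: the generator reads the discriminator's gradient at a random point of the segment joining the pair. For a linear discriminator this changes nothing. The discriminator is a linear layer, trained with weight decay and a constant step size, on top of smooth Lipschitz features.

For frozen features and suitably decreasing generator steps, we prove that simultaneous SGD almost surely recovers every $n$-point data set in the domain, from every initialization, if and only if the feature map is injective. In dimension $d$, therefore, $d$ features suffice for every $n$, while full-batch training needs at least $nd$. If the discriminator has a skip connection, its hidden layers may also be trained at the generator's rate, and $O(nd^6/\varepsilon^{12})$ steps give expected time-averaged Wasserstein error $\varepsilon$. The mechanism is minibatch noise in the discriminator, which the coupled loss converts into a drift toward the data. We also show that recovery can fail without the noise, the fixed coupling, or the segment.

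## 1 INTRODUCTION

Two obstacles stand between the training of a GAN (Goodfellow et al., 2014) and the data distribution. The first is optimization: the game is not convex-concave in the generated samples. The second is capacity: a small discriminator only forces a few moments to match, so the game can have exact equilibria that miss most modes (Arora et al., 2017; Liu et al., 2017).

Much of the convergence theory is local (Nagarajan & Kolter, 2017; Heusel et al., 2017; Mescheder et al., 2018). Global results restrict the data to a parametric family (Gemp & Mahadevan, 2018; Lei et al., 2020), match only the mean (Balaji et al., 2021), or use an exactly solved discriminator together with a regularity condition along the trajectory (Tian et al., 2026). Even a Gaussian-kernel discriminator admits stable mode-collapsed states (Becker et al., 2022).

The CP-GAN paper (Anonymous) proposes to get global guarantees by coupling each generated sample with a true one. Its loss is the relativistic loss of Jolicoeur-Martineau (2019). The paper shows that, with an unrestricted discriminator, the $n$-point landscape has no bad basin, a result developed by Sun et al. (2020). The loss now underlies R3GAN, for which Huang et al. (2024) prove local convergence.

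For the dynamics, the CP-GAN paper finds a Lyapunov function when the discriminator is linear. For $d=1$ it deduces convergence to the configurations with the correct mean. It also claims that the wrong configurations among these are unstable, but that claim rests on a sign error (Section 4.3). This leaves open whether coupled training reaches the data, even with a linear discriminator.

**Our contributions.** We answer this question in the same $n$-point model with fixed pairs. We use a compact convex domain, smooth Lipschitz features, and weight decay on the discriminator's last layer.

- We introduce Seg-CPGAN, which extends the Lyapunov function of CP-GAN to nonlinear discriminators. It coincides with CP-GAN for linear ones.
- With a constant discriminator step and suitably decreasing generator steps, simultaneous SGD converges almost surely to the data from every initialization, provided the features *separate points* (Theorem 1). For frozen features this condition is also necessary. In particular, CP-GAN with a linear discriminator recovers all $n$ points in every dimension, although that discriminator can only compare means.
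- For discriminators with a skip connection, whose hidden layers move at the generator's rate, we give a polynomial bound on the time-averaged error (Theorem 2). The number of passes over the data does not depend on $n$. The bound extends to parametric generators and general distributions of pairs, with an additive error for misfit and nonlinearity of the generator.
- Each ingredient is needed (Section 4). Most notably, full-batch training requires features that separate *$n$-point sets*, hence at least $nd$ of them.

We know of no earlier theorem in which adversarial training recovers an arbitrary data set using a single discriminator that cannot distinguish it from other data sets.

Several tools are borrowed. The segment average is a discrete gradient (McLachlan et al., 1999), also known as an integrated gradient (Sundararajan et al., 2017). Gulrajani et al. (2017) and Zhang et al. (2018) use such segments to regularize the discriminator. Noise-induced drift along a set of equilibria is known in minimization (Blanc et al., 2020; Li et al., 2022), and our use of it resembles persistent excitation in adaptive control (Narendra & Annaswamy, 1989). Averaging over a fast player goes back at least to Borkar (1997). Here the fast player must keep fluctuating instead of converging.

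**Outline.** Section 2 presents the update and Section 3 the model. Section 4 examines training rules that lack one ingredient. Section 5 states the main results, and Section 6 discusses their scope. The proofs are in the appendix.

## 2 The Coupled Loss and a New Update

### 2.1 CP-GAN

Write $\sigma(u)=1/(1+e^{-u})$ and $\tau(u)=\tanh(u/2)=2\sigma(u)-1$. For a true sample $x$, a generated sample $y$ and a discriminator $f$, put $u=f(x)-f(y)$. In non-saturating CP-GAN, the discriminator minimizes $\log(1+e^{-u})$ and the generator minimizes $\log(1+e^{u})$. The sample $y$ therefore moves along
$$\sigma(u)\nabla f(y).\tag{1}$$

### 2.2 Coupling along the Segment

The Lyapunov function of CP-GAN depends on the identity $\langle x-y,\nabla f(y)\rangle=u$, which holds when $f$ is linear. We replace (1) by
$$\sigma(u)\,\nabla f\big(y+\alpha(x-y)\big),\qquad \alpha\sim\mathrm{Unif}[0,1].\tag{2}$$
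This restores the identity on average for every $C^1$ discriminator:
$$\mathbb E_\alpha\big\langle x-y,\ \nabla f(y+\alpha(x-y))\big\rangle=u.\tag{3}$$
We call the resulting method Seg-CPGAN. It costs one additional evaluation of the discriminator. No reconstruction term is added, and the generator does not move when $f$ is constant.

## 3 Model and Algorithm

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and diameter at most 1. Pairs $\xi=(z,x)$, consisting of a latent code and a true sample $x\in\mathcal X$, are drawn from a law $\mathsf P$. We write $\mathsf P[\cdot]$ for the average over a fresh pair. The generator outputs $G_\psi(z)\in\mathcal X$, where $\psi$ lies in a closed convex subset $\Psi$ of a Euclidean space. Our main example is the model of the CP-GAN paper.

**Definition 3.1** *In the Micro-GAN, the data are $X=(x_1,\dots,x_n)\in\mathcal X^n$, and $\mathsf P$ is uniform on the pairs $(i,x_i)$. The parameter is $\psi=Y=(y_1,\dots,y_n)\in\Psi=\mathcal X^n$, and $G_Y(i)=y_i$.*

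**Assumption 1 (generator)** *The map $\psi\mapsto G_\psi(z)$ is $C^1$, and its Jacobian satisfies $\|J_\psi(z)\|_{\rm op}\le1$. There are $\psi^*\in\Psi$ and $\beta\ge0$ such that*
$$\mathsf P\big[\,\|x-G_\psi(z)-J_\psi(z)(\psi^*-\psi)\|\,\big]\le\beta\quad\text{for all }\psi\in\Psi .$$

The Micro-GAN satisfies this with $\psi^*=X$ and $\beta=0$. If a generator has an $L$-Lipschitz Jacobian, Taylor's formula allows $\beta=\mathsf P[\|x-G_{\psi^*}(z)\|]+\frac L2\operatorname{diam}(\Psi)^2$.

The discriminator at step $t$ is $f_t=\langle w_t,\phi_t\rangle$, where the features $\phi_t$ take values in a separable Hilbert space. Let $\gamma_t$ be the generator's step size.

**Assumption 2 (discriminator)** *Each $\phi_t$ is $C^1$, satisfies $\|D\phi_t\|_{\rm op}\le1$, and is determined by the history before step $t$. For some constant $\Lambda$,*
$$\sup_{x\in\mathcal X}\|\phi_{t+1}(x)-\phi_t(x)\|\le\Lambda\gamma_t .$$

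Frozen features have $\Lambda=0$. The assumption also covers a smooth 1-Lipschitz network of any depth, with bounded parameter derivatives, whose hidden layers are trained by SGD with step size $\gamma_t$.

**Definition 3.2** *The features* separate points *if for every $\rho>0$ there is $\omega>0$ such that $\|x-y\|\ge\rho$ implies $\|\phi_t(x)-\phi_t(y)\|\ge\omega$ for all $t$. They have a* skip connection *of strength $\mu>0$ if $\phi_t(x)=(\mu x,\tilde\phi_t(x))$ for all $t$.*

Features with a skip connection separate points. By compactness, so do frozen injective features.

**The algorithm.** Define
$$\Delta_t(\xi)=\phi_t(x)-\phi_t(G_{\psi_t}(z)),\qquad u_t(\xi)=\langle w_t,\Delta_t(\xi)\rangle .$$
At step $t$, draw $b\ge1$ independent pairs $\xi^k=(z^k,x^k)$ from $\mathsf P$ and independent uniform variables $\alpha^k$. With $y^k=G_{\psi_t}(z^k)$, update simultaneously:
$$w_{t+1}=(1-\eta\lambda)w_t+\frac\eta b\sum_{k=1}^b\sigma(-u_t(\xi^k))\,\Delta_t(\xi^k),\tag{4a}$$
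$$\psi_{t+1}=\operatorname{Proj}_\Psi\Big(\psi_t+\frac{\gamma_t}b\sum_{k=1}^b\sigma(u_t(\xi^k))\,J_{\psi_t}(z^k)^T\,\nabla f_t\big(y^k+\alpha^k(x^k-y^k)\big)\Big).\tag{4b}$$
Throughout, $\lambda>0$ and $0<\eta\le\min(1,1/\lambda)$. The steps $\gamma_t\in(0,\frac14]$ are deterministic and non-increasing.

For $\phi(x)=x$, weight decay equals the zero-centered gradient penalty of R3GAN. In that case (4) is projected minibatch SGD on the CP-GAN loss with this penalty.

We use $C$ and $c$ for positive constants that may change from line to line. They depend only on $\eta,\lambda,b,\Lambda$ and $\|w_0\|$. Both $C$ and $1/c$ are polynomially bounded in $1/\eta,1/\lambda,b,\Lambda,\|w_0\|$.

## 4 Analysis of Some Other Training Rules

We remove one ingredient at a time, working in the Micro-GAN.

### 4.1 Without Fixed Coupling, Collapse Persists

Take a linear discriminator with slope $w_t$, determined by the past. Suppose that each occurrence of $i$ in the minibatch adds $(\gamma_t/b)\,q\,w_t$ to $y_i$ before projection, where $q\in[0,1]$. Call the rule *uncoupled* if the conditional mean of $q$, given the past and $i$, is $q_t(w_t^Ty_i)$ for a non-increasing function $q_t$ common to all $i$.

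This includes the non-saturating JS-GAN and W-GAN. It also includes CP-GAN with a fresh independent partner at every step.

**Claim 4.1** *For an uncoupled rule with $\|w_t\|\le W$, and for all $i,j,t$,*
$$\mathbb E\|y_i(t)-y_j(t)\|^2\le\|y_i(0)-y_j(0)\|^2+W^2\sum_{s<t}\gamma_s^2 .$$

This is a stochastic version of Claims 4.2 and 4.3 of the CP-GAN paper. With $\gamma_t=\gamma_0(t+1)^{-3/4}$, points that start together keep a mean squared distance of at most $3W^2\gamma_0^2$. Theorem 1 will give exact recovery under the same schedule, however small $\gamma_0$ is.

### 4.2 Without the Segment, Nonlinear Features Create Traps

**Claim 4.2** *Let $n=d=1$, $\mathcal X=[0,1]$, $x_1=0$ and $\phi(y)=(y,\sin2\pi y)/7$. If the generator uses (1) in place of (2), there is a state $(y^*,w^*)$ with $y^*\in(\frac14,\frac34)$ that is fixed for all step sizes. Moreover, $y^*$ is a sub-optimal local minimum of the outer objective*
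$$y\mapsto\max_w\Big[\log\sigma\big(\langle w,\phi(0)-\phi(y)\rangle\big)-\tfrac\lambda2\|w\|^2\Big].$$

These features satisfy Assumption 2 and have a skip connection.

### 4.3 Without Noise, Capacity Is the Limit

Let $\phi$ be frozen and $C^2$ on $\mathbb R^d$. Put $\Delta_i=\phi(x_i)-\phi(y_i)$ and $u_i=\langle w,\Delta_i\rangle$. The full-batch flow of Seg-CPGAN, with learning-rate ratio $\kappa>0$ and no projection, is
$$\frac{dw}{dt}=\frac1n\sum_i\sigma(-u_i)\Delta_i-\lambda w,\qquad \frac{dy_i}{dt}=\frac\kappa n\,\sigma(u_i)\int_0^1\nabla f\big(y_i+\alpha(x_i-y_i)\big)\,d\alpha.\tag{5}$$
Let $V=\frac12\|w\|^2+\frac1{2\kappa}\|Y-X\|^2$. Up to scaling, this is the function used in the CP-GAN paper.

**Proposition 1** *The flow (5) has the following properties.*

*(i) From every initialization,*
$$\frac{dV}{dt}=-\lambda\|w\|^2-\frac1n\sum_iu_i\tau(u_i)\le0,\qquad w\to0,\qquad \sum_i\Delta_i\to0 .$$

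*(ii) If $\sum_i\phi(y_i)$ determines $Y$ up to order, then $Y(t)$ converges to a permutation of $X$. If there are fewer than $nd$ features, there are $X,Y\in\mathcal X^n$, not permutations of each other, such that $(Y,0)$ is stationary.*

*(iii) If $\phi(x)=x$, then $Y(t)\to X$ only when $Y(0)$ is a translate of $X$.*

For a linear discriminator, every $Y$ with the correct mean is stationary when $w=0$. This includes total collapse at the mean.

Claim 5.3 of the CP-GAN paper asserts that the wrong stationary points of its Eq. (9) have an unstable direction. However, the first Jacobian entry at such a point is $-a$, where $a=\frac14\sum_i(x_i-y_i)^2>0$, whereas that paper obtains a positive value. The nonzero eigenvalues solve $\nu^2+a\nu+n/4=0$ and have negative real parts. Recovery with a linear discriminator therefore needs a different mechanism.

## 5 Analysis of Seg-CPGAN

### 5.1 Global Convergence

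**Theorem 1** *Consider algorithm (4) for the Micro-GAN under Assumption 2, with $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^{3/2}<\infty$.*

*(i) If the features separate points, then for every $X\in\mathcal X^n$ and every initialization $(Y_0,w_0)$,*
$$Y_t\to X\quad\text{and}\quad w_t\to0\qquad\text{almost surely.}$$

*(ii) If the features are frozen and not injective, then for some $X$ the algorithm has a fixed point whose $Y$ is not a permutation of $X$.*

A continuous injective map on $\mathcal X$ needs at least $d$ coordinates, and the identity has exactly $d$. So SGD needs exactly $d$ frozen features, against at least $nd$ for full-batch training.

For a quantitative statement, define
$$Q_t=\mathbb E_{\xi,\xi'\sim\mathsf P}\,\big|\langle\Delta_t(\xi),\Delta_t(\xi')\rangle\big|,\qquad \mathcal E_t=\mathsf P\big[\|x-G_{\psi_t}(z)\|\big],$$
where $\xi$ and $\xi'$ are independent. Without the absolute value, $Q_t$ would be the squared distance between the feature means, which is the quantity that Proposition 1 drives to zero. With it, the errors of different pairs cannot cancel. The quantity $\mathcal E_t$ is an upper bound on the Wasserstein-1 distance between the generated and true distributions.

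**Theorem 2** *Suppose Assumptions 1 and 2 hold, $\gamma_t\equiv\gamma$, and $T\ge\gamma^{-1/2}$. Put $R=\|\psi_0-\psi^*\|$. Then*
$$\frac1T\sum_{t<T}\mathbb E\,Q_t^2\le C\Big(\frac{R^2}{\gamma T}+\sqrt\gamma+\beta\Big).\tag{6}$$
*If the features have a skip connection of strength $\mu$, then*
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t^4\le \frac{Cd^2}{\mu^8}\Big(\frac{R^2}{\gamma T}+\sqrt\gamma+\beta\Big).\tag{7}$$

**Corollary 5.1** *Consider the Micro-GAN under Assumption 2 with a skip connection, and let $\varepsilon\in(0,1)$. For a suitable $\gamma=\Theta(\varepsilon^8/d^4)$ and $T=O(nd^6/\varepsilon^{12})$, we have $\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t\le\varepsilon$. The implied constants depend only on $\eta,\lambda,b,\Lambda,\|w_0\|$ and $\mu$.*

No separation or genericity of the data is required. We have not tried to optimize the exponents.

### 5.2 Why Noise Helps

For intuition, freeze the generator and the features, take $\beta=0$, and suppose that the discriminator is in a stationary state of (4a). By (3), the generator's update reduces $\|\psi-\psi^*\|^2$ at the mean rate
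$$\mathsf P\,\mathbb E[2\sigma(u)u]=\mathsf P\,\mathbb E[u+u\tau(u)].$$
The second term is nonnegative, but the first has no evident sign. Stationarity of $w$ gives
$$\mathsf P[\Delta]=\mathsf P\big[\mathbb E[\tau(u)]\,\Delta\big]+2\lambda\,\mathbb Ew .$$
Taking the inner product with $\mathbb Ew$ shows that the rate equals
$$\mathsf P\big[\,\mathbb E[u\tau(u)]+\mathbb E[u]\,\mathbb E[\tau(u)]\,\big]+2\lambda\|\mathbb Ew\|^2 .$$
The bracket is nonnegative whatever the law of $u$ is.

**Lemma 1** *For every integrable real random variable $U$,*
$$\mathbb E[U\tau(U)]+\mathbb E[U]\,\mathbb E[\tau(U)]\ \ge\ 2\big(\mathbb E|\tau(U)|\big)^2 .$$

So the generator makes progress unless all the scores $u$ vanish. But a discriminator step on the pair $\xi'$ changes the score of $\xi$ by a multiple of $\langle\Delta(\xi),\Delta(\xi')\rangle$. The scores can therefore stay at zero only if $Q=0$.

The next proposition makes this argument rigorous. It uses averages over a block of steps, so it needs no stationarity or mixing assumption. Write $\mathbb E_s$ for expectation given the history before step $s$.

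**Proposition 2** *Suppose Assumptions 1 and 2 hold. Fix $s$, and put $\gamma=\gamma_s$ and $K=\lceil\gamma^{-1/2}\rceil$. Then*
$$\mathbb E_s\|\psi_{s+K}-\psi^*\|^2\le\|\psi_s-\psi^*\|^2-\gamma K\big(cQ_s^2-C\sqrt\gamma-C\beta\big)+CK(\gamma_s-\gamma_{s+K}).\tag{8}$$

## 6 Discussion

Our results concern fixed pairs, as does the theory in the CP-GAN paper and in Sun et al. (2020). Such pairs could also be fitted by regression, and we claim no computational advantage over it. The finding is that coupled adversarial training performs this fit itself, even when its discriminator is too small to identify the distribution.

The theorems do not cover partners redrawn independently at each step, as in unconditional image generation. Claim 4.1 shows that they cannot do so in this generality. We leave open whether the hidden layers can be trained at the fast rate $\eta$, and what the optimal dependence on $\varepsilon$ is. We report no experiments.

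## REFERENCES

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Anonymous. CPGAN: Towards a better global landscape of GANs. Manuscript under double-blind review.

S. Arora, R. Ge, Y. Liang, T. Ma, and Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). *ICML*, 2017.

Y. Balaji et al. Understanding overparameterization in generative adversarial networks. *ICLR*, 2021.

E. Becker, P. Pandit, S. Rangan, and A. K. Fletcher. Instability and local minima in GAN training with kernel discriminators. arXiv:2208.09938, 2022.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.

V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.

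I. Gemp and S. Mahadevan. Global convergence to the equilibrium of GANs using variational inequalities. arXiv:1808.01531, 2018.

I. Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.

I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, and A. Courville. Improved training of Wasserstein GANs. *NeurIPS*, 2017.

M. Heusel, H. Ramsauer, T. Unterthiner, B. Nessler, and S. Hochreiter. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.

Y. Huang, A. Gokaslan, V. Kuleshov, and J. Tompkin. The GAN is dead; long live the GAN! A modern GAN baseline. *NeurIPS*, 2024.

A. Jolicoeur-Martineau. The relativistic discriminator: a key element missing from standard GAN. *ICLR*, 2019.

Q. Lei, J. D. Lee, A. Dimakis, and C. Daskalakis. SGD learns one-layer networks in WGANs. *ICML*, 2020.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

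S. Liu, O. Bousquet, and K. Chaudhuri. Approximation and convergence properties of generative adversarial learning. *NeurIPS*, 2017.

R. McLachlan, G. R. W. Quispel, and N. Robidoux. Geometric integration using discrete gradients. *Phil. Trans. R. Soc. A*, 1999.

L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? *ICML*, 2018.

V. Nagarajan and J. Z. Kolter. Gradient descent GAN optimization is locally stable. *NeurIPS*, 2017.

K. S. Narendra and A. M. Annaswamy. *Stable Adaptive Systems*. Prentice Hall, 1989.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

R. Sun, T. Fang, and A. Schwing. Towards a better global loss landscape of GANs. *NeurIPS*, 2020.

M. Sundararajan, A. Taly, and Q. Yan. Axiomatic attribution for deep networks. *ICML*, 2017.

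C. Tian, B. K. Sriperumbudur, A. Gretton, and Z. Chen. Sobolev regularized MMD gradient flow. arXiv:2605.11884, 2026.

H. Zhang, M. Cisse, Y. Dauphin, and D. Lopez-Paz. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

## A Proofs in Section 4

### A.1 Proof of Claim 4.1

Before projection, $y_i-y_j$ changes by $\gamma_t\theta w_t$, where $|\theta|\le1$ and
$$\mathbb E_t\theta=\frac1n\big(q_t(w_t^Ty_i)-q_t(w_t^Ty_j)\big).$$
Since $q_t$ is non-increasing, $w_t^T(y_i-y_j)\,\mathbb E_t\theta\le0$. Both points are projected onto the same convex set, which cannot increase their distance. Hence the conditional expectation of $\|y_i-y_j\|^2$ grows by at most $\gamma_t^2W^2$. Summing over $t$ proves the claim. □

### A.2 Proof of Claim 4.2

Let $\Delta(y)=\phi(0)-\phi(y)$. The function $49\|\Delta(y)\|^2=y^2+\sin^22\pi y$ equals $\frac14$ at $y=\frac12$ and exceeds 1 at $y=\frac14$ and $y=\frac34$. So it has a local minimum $y^*\in(\frac14,\frac34)$, with positive value. The outer objective is a strictly increasing function of $\|\Delta(y)\|$, so $y^*$ is a sub-optimal local minimum of it.

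By the intermediate value theorem, some $a>0$ solves $\lambda a=\sigma(-a\|\Delta(y^*)\|^2)$. Put $w^*=a\Delta(y^*)$. Then (4a) leaves $w^*$ unchanged. Also
$$f'(y^*)=a\langle\Delta(y^*),\phi'(y^*)\rangle=-\frac a2\,\frac{d}{dy}\|\Delta(y)\|^2\Big|_{y=y^*}=0,$$
so (1) leaves $y^*$ unchanged. □

### A.3 Proof of Proposition 1

(i) By (3),
$$\frac{dV}{dt}=-\lambda\|w\|^2+\frac1n\sum_i\big(\sigma(-u_i)-\sigma(u_i)\big)u_i,$$
which is the stated identity. Hence the trajectory is bounded, exists for all time, and satisfies $\int_0^\infty\|w\|^2dt\le V(0)/\lambda$.

Since $\dot w$ is bounded, it follows that $w\to0$. The vector field is bounded and Lipschitz on bounded sets, so $\dot w$ is Lipschitz in time, say with constant $L$. For every $\delta>0$,
$$\|\dot w(t)\|\le\frac{\|w(t+\delta)-w(t)\|}{\delta}+L\delta .$$
Thus $\dot w\to0$. As $\sigma(-u_i)\to\frac12$, the first equation of (5) gives $\sum_i\Delta_i\to0$.

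(ii) Under the first hypothesis, every limit point of $Y(t)$ is a permutation of $X$. The limit set of a bounded continuous curve in $\mathbb R^{nd}$ is connected, so it is a single point. (The hypothesis holds for $2nd+1$ generic neurons with an analytic non-polynomial activation, by Amir et al. (2023).)

For the second statement, take an open ball in $\mathcal X^n$ around a configuration of distinct interior points, so small that no two of its elements are permutations of each other. By invariance of domain, $Y\mapsto\sum_i\phi(y_i)$ is not injective on this ball when it has fewer than $nd$ coordinates. Choose $X\ne Y$ in the ball with the same image. Both right-hand sides of (5) then vanish at $(Y,0)$.

(iii) Put $\delta_i=y_i-x_i$. Since $\sigma$ is $\frac14$-Lipschitz,
$$\Big\|\frac d{dt}(\delta_i-\delta_j)\Big\|\le\frac{\kappa}{4n}\|w\|^2\,\|\delta_i-\delta_j\| .$$
Grönwall's inequality gives $\|\delta_i(t)-\delta_j(t)\|\ge e^{-\kappa V(0)/(4n\lambda)}\|\delta_i(0)-\delta_j(0)\|$. So $Y(t)\to X$ forces all the $\delta_i(0)$ to be equal. □

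## B Proofs in Section 5.2

### B.1 Proof of Lemma 1

Let $U'$ be an independent copy of $U$. The left-hand side equals
$$\tfrac12\,\mathbb E\big[(U+U')(\tau(U)+\tau(U'))\big].$$
The integrand is nonnegative because $\tau$ is odd and increasing. When $U$ and $U'$ have the same sign, the inequality $|u|\ge2|\tau(u)|$ shows that the integrand is at least
$$2(\tau(U)+\tau(U'))^2\ge8\tau(U)\tau(U').$$
Let $p_+$ and $p_-$ be the expectations of the positive and negative parts of $\tau(U)$. Then the left-hand side is at least $4(p_+^2+p_-^2)\ge2(p_++p_-)^2$. □

### B.2 Proof of Proposition 2

After some preliminary bounds, the proof has three steps. Step 1 expresses the generator's progress through the scores. Step 2 bounds this progress below by the size of the scores. Step 3 bounds that size below by $Q_s$.

**Preliminary bounds.** We have $\|\Delta_t(\xi)\|\le1$. Let $W=\max(1,\|w_0\|,1/\lambda)$. From $\|w_{t+1}\|\le(1-\eta\lambda)\|w_t\|+\eta$ we get $\|w_t\|\le W$ for all $t$. Consequently
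$$\|\nabla f_t\|\le W,\qquad\|\psi_{t+1}-\psi_t\|\le W\gamma_t,\qquad\|\Delta_{t+1}(\xi)-\Delta_t(\xi)\|\le(W+2\Lambda)\gamma_t .$$
Since $\gamma\le\frac14$, we have $K\ge2$, $1/K\le\sqrt\gamma$ and $K\gamma\le2\sqrt\gamma$.

Freeze the errors at the start of the block by setting $\Delta=\Delta_s$ and $v_t(\xi)=\langle w_t,\Delta(\xi)\rangle$. For $s\le t\le s+K$ and all $\xi$,
$$\|\Delta_t(\xi)-\Delta(\xi)\|\le C\sqrt\gamma,\qquad|u_t(\xi)-v_t(\xi)|\le C\sqrt\gamma.\tag{9}$$
Because $\sigma(-u)=\frac12(1-\tau(u))$ and $\tau$ is Lipschitz, this implies
$$\Big\|\sigma(-u_t(\xi))\Delta_t(\xi)-\tfrac12\big(1-\tau(v_t(\xi))\big)\Delta(\xi)\Big\|\le C\sqrt\gamma.\tag{10}$$
An overline will denote the average over $t=s,\dots,s+K-1$.

**Step 1: Progress of the generator.** Let $g_t$ be the minibatch average in (4b), so that $\psi_{t+1}=\operatorname{Proj}_\Psi(\psi_t+\gamma_tg_t)$ and $\|g_t\|\le W$. Assumption 1 and (3) give
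$$\mathbb E_t\langle\psi^*-\psi_t,g_t\rangle\ge\mathsf P[\sigma(u_t)u_t]-W\beta .$$
Projection does not increase the distance to $\psi^*$, and $2\sigma=1+\tau$. Therefore
$$\mathbb E_t\|\psi_{t+1}-\psi^*\|^2\le\|\psi_t-\psi^*\|^2-\gamma_t\,\mathsf P[u_t+u_t\tau(u_t)]+2\gamma_tW\beta+\gamma_t^2W^2 .$$
On $[-W,W]$, the function $u+u\tau(u)$ is bounded by $2W$ and is $(2+W/2)$-Lipschitz. Sum over the block, replace $\gamma_t$ by $\gamma$, and replace $u_t$ by $v_t$ using (9). With $A=\mathsf P\big[\overline v+\overline{v\tau(v)}\big]$, we obtain
$$\mathbb E_s\|\psi_{s+K}-\psi^*\|^2\le\|\psi_s-\psi^*\|^2-\gamma K\,\mathbb E_sA+C\gamma K(\sqrt\gamma+\beta)+CK(\gamma_s-\gamma_{s+K}).\tag{11}$$

**Step 2: Balance of the discriminator.** Write the minibatch average in (4a) as $\mathsf P[\sigma(-u_t)\Delta_t]+\zeta_t$. Then $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^2\le1$. Orthogonality of martingale differences gives $\mathbb E_s\|\overline\zeta\|^2\le1/K$.

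Averaging (4a) over the block and using (10),
$$\frac{w_{s+K}-w_s}{\eta K}=-\lambda\overline w+\tfrac12\mathsf P[\Delta]-\tfrac12\mathsf P\big[\overline{\tau(v)}\,\Delta\big]+\overline\zeta+r_0,\qquad\|r_0\|\le C\sqrt\gamma .$$
The left-hand side has norm at most $2W/(\eta K)$. Hence
$$\mathsf P[\Delta]=\mathsf P\big[\overline{\tau(v)}\,\Delta\big]+2\lambda\overline w+r,\qquad\mathbb E_s\|r\|^2\le C\sqrt\gamma .$$
Take the inner product with $\overline w$, and use $\overline v(\xi)=\langle\overline w,\Delta(\xi)\rangle$:
$$\mathsf P[\overline v]=\mathsf P\big[\overline v\;\overline{\tau(v)}\big]+2\lambda\|\overline w\|^2+\langle\overline w,r\rangle\ \ge\ \mathsf P\big[\overline v\;\overline{\tau(v)}\big]-\frac{\|r\|^2}{8\lambda}.$$

Let $h(u)=|\tau(u)|$. For each sample path and each $\xi$, apply Lemma 1 to $U=v_t(\xi)$ with $t$ uniform in the block. This gives
$$A\ge2\,\mathsf P\Big[\big(\overline{h(v)}\big)^2\Big]-\frac{\|r\|^2}{8\lambda}.$$
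Put $a_t=\mathbb E_s\mathsf P[h(v_t)]$. By Jensen's inequality,
$$\mathbb E_sA\ge2\,\overline a^{\,2}-C\sqrt\gamma.\tag{12}$$

**Step 3: Noise keeps the scores away from zero.** Fix $t$ in the block, with minibatch $\xi^1,\dots,\xi^b$. For any pair $\xi$, let
$$S(\xi)=\sum_{k=1}^b\langle\Delta(\xi^k),\Delta(\xi)\rangle .$$
Take the inner product of (4a) with $\Delta(\xi)$. By (10), $\eta\le1$ and $\|\Delta\|\le1$,
$$\frac{\eta|S(\xi)|}{2b}\le|v_{t+1}(\xi)|+|v_t(\xi)|+\frac1{2b}\sum_kh(v_t(\xi^k))+C\sqrt\gamma .$$
The left-hand side is at most $\frac12$. The function $h$ is even. On $[0,\infty)$ it is increasing and concave with $h(0)=0$, hence subadditive. It satisfies $h(u)\le|u|/2$ everywhere and $h(u)\ge|u|/3$ for $|u|\le\frac12$. Applying $h$ to both sides therefore gives
$$\frac{\eta|S(\xi)|}{6b}\le h(v_{t+1}(\xi))+h(v_t(\xi))+\frac1{4b}\sum_kh(v_t(\xi^k))+C\sqrt\gamma.\tag{13}$$

We need one elementary fact: if $Z_1,\dots,Z_b$ are i.i.d. and integrable, with sum $S$, then $\mathbb E|Z_1|\le3\,\mathbb E|S|$. To see it, let $S'$ be the sum with $Z_1$ replaced by an independent copy. Then
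$$\mathbb E|Z_1-\mathbb EZ_1|\le\mathbb E|S-S'|\le2\,\mathbb E|S|,\qquad|\mathbb EZ_1|\le\mathbb E|S| .$$

For fixed $\xi$, and given the history before step $s$, the terms of $S(\xi)$ are i.i.d. Hence $\mathbb E_s\mathsf P[|S|]\ge Q_s/3$. The minibatch is independent of the history before step $t$, so $\mathbb E_sh(v_t(\xi^k))=a_t$. Averaging (13) over $\xi$ and taking $\mathbb E_s$ yields
$$\frac{\eta Q_s}{18b}\le a_{t+1}+\frac54a_t+C\sqrt\gamma .$$
Sum over $t=s,\dots,s+K-2$ and use $K-1\ge K/2$. We get $Q_s\le C(\overline a+\sqrt\gamma)$, and hence
$$\overline a^{\,2}\ge cQ_s^2-\gamma.\tag{14}$$
Substituting (14) into (12), and the result into (11), proves (8). □

## C Proofs in Section 5.1

### C.1 Proof of Theorem 1

We use the following case of the theorem of Robbins & Siegmund (1971). Suppose $M_k,B_k\ge0$ are adapted to a filtration $(\mathcal F_k)$ and
$$\mathbb E[M_{k+1}\mid\mathcal F_k]\le M_k-B_k+\epsilon_k,$$
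where the $\epsilon_k\ge0$ are deterministic and summable. Then, almost surely, $M_k$ converges and $\sum_kB_k<\infty$.

(i) Define $s_0=0$, $\ell_k=\gamma_{s_k}$, $K_k=\lceil\ell_k^{-1/2}\rceil$ and $s_{k+1}=s_k+K_k$. Note that $K_k\le2\ell_k^{-1/2}$. Proposition 2 with $\beta=0$ gives the inequality above, with
$$M_k=\|Y_{s_k}-X\|^2,\qquad B_k=c\,\ell_kK_kQ_{s_k}^2,\qquad\epsilon_k=C\ell_k+C\ell_k^{-1/2}(\ell_k-\ell_{k+1}).$$

We check that $\epsilon_k$ is summable. Its second term is at most $2C(\sqrt{\ell_k}-\sqrt{\ell_{k+1}})$, which telescopes. For the first term, convexity of $x^{3/2}$ gives
$$\sum_{t=s_k}^{s_{k+1}-1}\gamma_t^{3/2}\ \ge\ \ell_k^{-1/2}\ell_{k+1}^{3/2}\ \ge\ \ell_k-\tfrac32(\ell_k-\ell_{k+1}).$$
So $\sum_k\ell_k\le\sum_t\gamma_t^{3/2}+\frac32\gamma_0<\infty$.

It follows that, almost surely, $M_k$ converges and $\sum_k\ell_kK_kQ_{s_k}^2<\infty$. Since $\sum_k\ell_kK_k\ge\sum_t\gamma_t=\infty$, some subsequence of $Q_{s_k}$ tends to zero. Keeping only the terms with $\xi=\xi'$ in the definition of $Q_t$ gives
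$$Q_t\ge\frac1{n^2}\sum_i\|\phi_t(x_i)-\phi_t(y_i(t))\|^2 .$$
The features separate points, so $M_k\to0$ along this subsequence, and therefore along the whole sequence.

Within block $k$, the iterate moves by at most $2W\sqrt{\ell_k}$, which tends to zero. Hence $Y_t\to X$. Finally,
$$\|w_{t+1}\|\le(1-\eta\lambda)\|w_t\|+\eta\|Y_t-X\|$$
implies $w_t\to0$.

(ii) Take $x\ne y$ with $\phi(x)=\phi(y)$. Let $x_1=x$ and $y_1=y$, let $y_i=x_i$ for $i\ge2$, and let $w_0=0$. Then every $\Delta_0(\xi)$ vanishes and $f_0=0$, so neither player moves. The point $x$ occurs once more in $X$ than in $Y$, so $Y$ is not a permutation of $X$. □

### C.2 Proof of Theorem 2

For constant steps, the last term of (8) vanishes. Let $N=\lceil T/K\rceil$. Since $T\ge K$, we have $NK\le2T$. Taking expectations in (8) and summing over $N$ blocks gives
$$K\sum_{k<N}\mathbb E\,Q_{kK}^2\le C\Big(\frac{R^2}\gamma+T(\sqrt\gamma+\beta)\Big).$$
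By (9) and $\|\Delta_t\|\le1$, we have $|Q_t^2-Q_{kK}^2|\le C\sqrt\gamma$ for $t$ in block $k$. This proves (6).

For (7), it suffices to show that $Q_t\ge\mu^4\mathcal E_t^2/d$. Consider the operator
$$\Sigma=\mathsf P\Big[\frac{\Delta_t\otimes\Delta_t}{\|\Delta_t\|}\Big].$$
Here and below, integrands are set to zero where a denominator vanishes. By the Cauchy–Schwarz inequality,
$$\|\Sigma\|_{\rm HS}^2=\mathbb E_{\xi,\xi'}\frac{\langle\Delta_t(\xi),\Delta_t(\xi')\rangle^2}{\|\Delta_t(\xi)\|\,\|\Delta_t(\xi')\|}\le Q_t .$$
Write $y=G_{\psi_t}(z)$. The first $d$ coordinates of $\Delta_t$ are $\mu(x-y)$, and $\|\Delta_t\|\le\|x-y\|$. So the corresponding $d\times d$ block of $\Sigma$ has trace
$$\mathsf P\Big[\frac{\mu^2\|x-y\|^2}{\|\Delta_t\|}\Big]\ge\mu^2\mathcal E_t .$$
The squared Hilbert–Schmidt norm of a $d\times d$ matrix is at least its squared trace divided by $d$. Hence $Q_t\ge\mu^4\mathcal E_t^2/d$. □

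### C.3 Proof of Corollary 5.1

In the Micro-GAN, $\beta=0$ and $R^2\le n$. Let $C\ge1$ be the constant in (7), and note that $\mu\le1$. Choose
$$\sqrt\gamma=\frac{\mu^8\varepsilon^4}{2Cd^2},\qquad T=\lceil n\gamma^{-3/2}\rceil .$$
Then $\gamma\le\frac14$, $T\ge\gamma^{-1/2}$, and the right-hand side of (7) is at most $\varepsilon^4$. Jensen's inequality gives $\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t\le\varepsilon$. □
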